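# Superpolynomially slow tempering for a squared Gaussian field observed in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether tempering combined with a dimension-independent kernel samples a multimodal function-space posterior in polynomial time. The unknown is a field on the two-dimensional torus with prior $\mathcal N(0,(1-\Delta)^{-2})$. Its square is observed directly in white noise of size $n^{-1/2}$. The true field is drawn from the prior and conditioned to take both signs.

We prove that, with probability tending to one, Parallel Tempering and both forms of Generalized Parallel Tempering with $K$ replicas have spectral gap at most $2K\exp(-(\log n)^{5/4})$. This holds simultaneously for all temperature ladders, all invariant swapping rules, and all preconditioned Crank–Nicolson step sizes. It also covers invariant kernels with polynomially small steps. With the same kernels, simulated tempering started from the prior fails to reach any polynomial uniform accuracy for the squared field in polynomial time, provided the prior level has at least inverse-polynomial weight. The obstruction comes from small folds that occur in typical prior draws.

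## 1 Introduction

Sampling a Bayesian posterior on a function space raises two separate difficulties. The first is dimension, which is addressed by kernels such as preconditioned Crank–Nicolson (pCN) [7, 11]. The second is multimodality, for which the usual remedy is tempering: flattened versions of the posterior are explored as well, and their states are passed down to the target [8, 15]. It is natural to hope that the two devices together overcome both difficulties.

Latz, Madrigal-Cianci, Nobile and Tempone [13] pursue this idea with their unweighted and weighted Generalized Parallel Tempering algorithms (UGPT and WGPT). Their spectral gap bound does not use the temperatures, and they leave open what a good ladder can achieve. Their high-dimensional test problem has a bi-Laplacian Gaussian prior in the plane, and the unknown enters the forward map through its square. The resulting modes differ by changes of sign across nodal lines. They report that tempering improves substantially on pCN for this problem.

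Several results make a polynomial guarantee plausible. Conditions for rapid mixing are given in [17, 21]. For a class of fixed finite-dimensional potentials, the gap of tempering is polynomial in the target temperature [18]. For some nonlinear inverse problems with Gaussian priors, polynomial-time sampling is possible from a suitable initial point [16, 19]. The closest negative results concern mean-field models and Gaussian mixtures [3, 22], planted cliques [6], and specially constructed regression maps [1].

We show that no polynomial guarantee holds for a squared bi-Laplacian field. We use the periodic, isotropic version of the prior in [13], and we replace the wave equation by direct observation of the coefficient. For a typical prior draw that changes sign, and for pCN or small-step kernels, our contributions are the following.

1. There is a single set that carries almost all posterior mass and is superpolynomially hard to enter at *every* temperature (Theorem 1).
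2. Consequently, no ladder with polynomially many temperatures, no swapping rule and no choice of step sizes gives a polynomial spectral gap. This remains true if the tuning depends on the true field, or if the move $\theta\mapsto-\theta$ is added (Theorem 2 and Remark 1).
3. The failure is visible from natural initial laws. Simulated tempering started from the prior misses the posterior, unless the prior level has a superpolynomially small weight. Parallel Tempering (PT) and UGPT started in equilibrium estimate a certain odd function no better, up to a constant, than $K$ independent samples would (Theorem 2).

The mechanism is as follows. A typical prior draw has small patches on which it resembles a multiple of $\sqrt{y_1^2+\epsilon^2}$, so that it approaches zero along a line and turns back. At moderate temperatures the tempered posterior prefers the smoother profile $y_1$, which has nearly the same square. Only at lower temperatures do the data rule this profile out. By then, changing the sign on half of the patch requires crossing a high barrier. The barrier is much larger than the prior cost of the patch, and this difference makes the delay superpolynomial.

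Section 2 describes the model and the algorithms. Section 3 proves a local energy estimate for the tempered posteriors, which is the main tool. Section 4 derives the two theorems and compares them with earlier work, and Section 5 concludes. The existence of the patches is proved in the Appendix.

## 2 Problem setting

### 2.1 Notation

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$, $\Theta=C(\mathbb T)$ and $\mathcal A=1-\Delta$. The eigenvalues of $\mathcal A$ are $a_m=1+4\pi^2|m|^2$, $m\in\mathbb Z^2$. We write $\|\cdot\|_p$ for $L^p$ norms, $H^s$ for Sobolev spaces, $B_L$ for the disc of radius $L$, and $Q=[-1,1]^2$. The Hölder exponent $\alpha=9/10$ is fixed throughout. We also fix $\kappa\in(0,1/200]$ and put
$$\delta_n=\exp\big(-(\log n)^{5/4}\big).$$

All estimates are for sufficiently large $n$. Constants $c,C$ and the threshold for $n$ may depend on $\kappa$ and on the realization of the truth and the noise. They never depend on the temperature or on the algorithm.

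### 2.2 The Bayesian inverse problem

The prior is $\mu_0=\mathcal N(0,\mathcal A^{-2})$, whose Cameron–Martin space is $H^2$ with norm $\|\mathcal Ah\|_2$. The truth is $f\sim\mu_0$. Its increments over a distance $r$ have variance $O(r^2\log(1/r))$, so Dudley's bound gives, almost surely,
$$|f(x)-f(x')|\le C|x-x'|\log\big(e/|x-x'|\big).\tag{1}$$

We observe $Y=f^2+n^{-1/2}W$, where $W$ is an independent white noise. The posterior at temperature $T$ is $\mu_\beta$ with $\beta=n/T\in[0,n]$, where
$$\mu_\beta(d\theta)\propto e^{-\beta\Phi(\theta)}\mu_0(d\theta),\qquad \Phi(\theta)=\tfrac12\|\theta^2-f^2\|_2^2-n^{-1/2}\langle\theta^2,W\rangle .$$
Up to an additive constant, $\Phi$ depends on $(f,W)$ only through $Y$. The target is $\mu_n$.

The noise term is defined as follows. Almost surely $|\widehat W(m)|^2\le C\log(2+|m|)$, and we fix such a $W$. Let $\Pi_N$ be the square Fourier truncation. Along dyadic $N$, the variables $\langle(\Pi_N\theta)^2,W\rangle$ converge in $L^2(\mu_0)$ and $\mu_0$-almost surely. Their limit is $\langle\theta^2,W\rangle$, a Gaussian chaos of order at most two. Similarly, $(\Pi_N\theta)W$ converges in $H^{-2}$ to a limit $\theta W$. Hence, for $\mu_0$-almost every $\xi$ and all $h\in H^2$,
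$$\langle(\xi+h)^2,W\rangle=\langle\xi^2,W\rangle+2\langle h,\xi W\rangle+\langle h^2,W\rangle.\tag{2}$$

The truncated form is bounded by $C_N\|\theta\|_2^2$. The remainder has exponential moments of any prescribed order when $N$ is large. The quartic term in $\Phi$ therefore ensures that $e^{-\beta\Phi}\in L^2(\mu_0)$.

### 2.3 Markov kernels and tempering

**Definition 1 (Admissible kernel).** A $\mu_\beta$-invariant Markov kernel $p$ on $\Theta$ is *admissible* if it is of one of the following types.

- It proposes $\sqrt{1-\rho^2}\,\theta+\rho\zeta$, with $\zeta\sim\mu_0$ and an arbitrary $\rho\in(0,1]$, and then accepts or rejects. This includes pCN.
- It satisfies $p(\theta,\{\theta':\|\theta'-\theta\|_\infty>n^{-\kappa}\})\le e^{-(\log n)^2}$ for every $\theta$.

Take a ladder $n=\beta_1\ge\dots\ge\beta_K\ge0$ and admissible kernels $p_1,\dots,p_K$. Let $\boldsymbol\mu=\prod_k\mu_{\beta_k}$ and $\mathbf p=\prod_kp_k$.

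**Definition 2 (Replica schemes).** An *unweighted scheme* is a kernel $\mathbf q\,\mathbf p\,\mathbf q'$, where $\mathbf q$ and $\mathbf q'$ are any $\boldsymbol\mu$-invariant kernels that only permute coordinates.

For a permutation $\sigma$, let $\mathbf p_\sigma=\prod_kp_{\sigma(k)}$ and $\boldsymbol\mu_\sigma=\prod_k\mu_{\beta_{\sigma(k)}}$. Given a nonempty set $S_K$ of permutations, the *weighted scheme* is $\sum_{\sigma\in S_K}w_\sigma\mathbf p_\sigma$, where $w_\sigma$ is the density of $\boldsymbol\mu_\sigma$ with respect to $\sum_{\sigma'\in S_K}\boldsymbol\mu_{\sigma'}$. Its invariant law is the average of the $\boldsymbol\mu_\sigma$.

PT and UGPT with invariant swapping kernels are unweighted schemes, and WGPT is the weighted scheme. As in [13], the spectral gap is one minus the norm of the Markov operator on mean-zero $L^2$ functions.

*Simulated tempering* has state $(k,\theta)$ and invariant law $\sum_k\pi_k\,\delta_k\otimes\mu_{\beta_k}$. Each step applies an invariant kernel that changes only $k$, and then applies $p_k$.

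## 3 Energy estimates for the tempered posteriors

### 3.1 Folds of the true field

We use the parameters
$$R=n^{-\kappa},\qquad M=(\log n)^{2/5},\qquad \epsilon=M^{-2/5},\qquad L_0=M^{1/20},\qquad J=\lceil\log n\rceil .$$
They are chosen so that
$$M^2/\epsilon=(\log n)^{24/25},\qquad M^2/\epsilon^3=(\log n)^{32/25}.\tag{3}$$
The first quantity will be the prior cost of a fold, and the second will be its barrier.

Fix $\omega\in C_c^\infty(B_2)$ with $0\le\omega\le1$ and $\omega=1$ on $Q$. Put $V(y)=\omega(y)\sqrt{y_1^2+\epsilon^2}$, so that $\|V\|_{H^2}^2\le C/\epsilon$.

**Definition 3 (Fold).** A point $z\in\mathbb T$ is a *fold* of $f$ if
$$\big\|f(z+R\,\cdot)/(RM)-V\big\|_{C^\alpha(B_{L_0})}\le\epsilon^2 .$$

**Proposition 1.** *Conditionally on $f$ taking both signs, with probability tending to one, $f$ has folds $z_1,\dots,z_J$ at mutual distance at least $R^{1/2}$.*

The proof is given in the Appendix. From now on we fix such folds. Expectations $\mathbb E$ are taken with $(f,W)$ fixed.

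In *rescaled variables*, a field $\theta$ is replaced by $\theta(R\,\cdot)/(RM)$ on the torus $R^{-1}\mathbb T$. Near the $j$th fold we write $\theta_j(y)=\theta(z_j+Ry)/(RM)$. Set
$$\mathcal A_R=R^2-\Delta,\qquad \lambda=\beta R^6M^2 .$$
Rescaling turns $\|\mathcal Ah\|_2^2$ into $M^2\|\mathcal A_Rh\|_2^2$. It turns $\beta\|\theta^2-f^2\|_2^2$ into $M^2\lambda\|\theta^2-f^2\|_2^2$.

### 3.2 A variational representation

This subsection uses the original variables. Let
$$1\le\beta\le n,\qquad \beta^{-1/4}\le w\le\beta^{-1/6}.\tag{4}$$
Our reference measure is $\gamma=\mathcal N(0,(\mathcal A^2+w^{-4})^{-1})$. Its density with respect to $\mu_0$ is proportional to $\exp(-\|\theta\|_2^2/(2w^4))$.

The Fourier variances of $\gamma$ are $(a_m^2+w^{-4})^{-1}\le\min\{a_m^{-2},w^{2\alpha}a_m^{\alpha-2}\}$. Summing them, and using the logarithmic bound on $\widehat W$, gives for $\xi\sim\gamma$
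$$\mathbb E\,\xi(x)^2\le Cw^2,\qquad \mathbb E\|\xi W\|_{H^{-2}}^2\le Cw^{2\alpha},\qquad \mathbb E|\langle\xi^2,W\rangle|\le C.\tag{5}$$

We use Föllmer's representation of relative entropy [9, 14]. Let $\nu$ be equivalent to $\gamma$, with $\mathrm{KL}(\nu|\gamma)<\infty$. There is a filtered probability space carrying a Wiener process with time-one value $\xi\sim\gamma$, with the following two properties. First, for every progressively measurable $H^2$-valued control $u$,
$$2\,\mathrm{KL}\Big(\mathrm{Law}\big(\xi+\textstyle\int_0^1u_t\,dt\big)\,\Big|\,\gamma\Big)\le\mathbb E\displaystyle\int_0^1\big(\|\mathcal Au_t\|_2^2+w^{-4}\|u_t\|_2^2\big)dt .$$
Second, there is an *optimal control* for which this law is $\nu$ and equality holds.

These facts follow from martingale representation and Girsanov's theorem, both of which hold for cylindrical Wiener processes; see also [5]. The use of this representation for quartic Gibbs measures follows Barashkov and Gubinelli [2].

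Let $F$ be measurable with $0\le F\le2\beta^{3/4}$, and take $\nu\propto e^{-F/2}\mu_\beta$. Its entropy is finite by Section 2.2. For a control $u$, write $h=\int_0^1u_t\,dt$ and $\theta=\xi+h$, and define
$$e_u=\int_0^1\big[(\mathcal Au_t)^2+w^{-4}(u_t-h)^2\big]dt+\beta(\theta^2-f^2)^2,\qquad \mathcal E(u)=\mathbb E\int_{\mathbb T}e_u .$$

Let $f_w$ be a mollification of $f$ at scale $w$. Relative entropy with respect to $\nu$ is nonnegative, and $\int_0^1u_t^2\,dt=\int_0^1(u_t-h)^2dt+h^2$. It follows that the optimal control minimizes
$$\mathcal J(u)=\mathcal E(u)-2w^{-4}\,\mathbb E\langle\xi,h\rangle-2\beta n^{-1/2}\,\mathbb E\langle\theta^2-f_w^2,W\rangle+\mathbb EF(\theta)\tag{6}$$
among controls with $\mathcal E(u)<\infty$.

We will use two pointwise consequences of Young's inequality. They hold in either set of variables:
$$(h^2-f^2)^2\le C\big[(\theta^2-f^2)^2+f^2\xi^2+\xi^4\big],\tag{7}$$
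$$2|\xi h|\le\tfrac14(\theta^2-f^2)^2+C\big(|\xi|^{4/3}+\xi^2+|f\xi|\big).\tag{8}$$

**Proposition 2 (Global estimates).** *Assume (4). Every control of finite energy satisfies*
$$\beta n^{-1/2}\,\mathbb E|\langle\theta^2-f_w^2,W\rangle|\le Cn^{-1/40}\big(\mathcal E(u)+\beta^{3/4}\big).\tag{9}$$
*The optimal control satisfies $\mathcal E(u)\le C\beta^{3/4}$. Moreover,*
$$\mu_\beta\big(\|\theta^2-f^2\|_2>C\beta^{-1/8}\big)\le e^{-\beta^{3/4}}.\tag{10}$$

*Proof.* Put
$$X=\beta^{3/4}+\|\mathcal Ah\|_2^2+\beta\|h^2-f_w^2\|_2^2,\qquad x=\beta^{-3/4}X\ge1 .$$
We have $\|f-f_w\|_\infty\le Cw^\alpha$ and $\beta w^{2\alpha}\le\beta^{3/4}$. Together with (5) and (7), this gives $\mathbb EX\le C(\mathcal E(u)+\beta^{3/4})$.

By the definition of $X$,
$$\|h\|_{H^2}\le C\beta^{3/8}x^{1/2},\qquad \|h^2-f_w^2\|_2\le\beta^{-1/8}x^{1/2},\qquad \|h\|_4\le Cx^{1/4}.$$
We use the Gagliardo–Nirenberg inequalities $\|h\|_\infty\le C\|h\|_4^{2/3}\|h\|_{H^2}^{1/3}$ and $\|h^2\|_{H^2}\le C\|h\|_\infty\|h\|_{H^2}$. Since also $\|f_w^2\|_{H^2}\le Cw^{\alpha-2}$, they give $\|h^2-f_w^2\|_{H^2}\le C\beta^{1/2}x^{5/6}$. As $W\in H^{-1.02}$, interpolation yields
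$$\sqrt\beta\,|\langle h^2-f_w^2,W\rangle|\le C\sqrt\beta\,\|h^2-f_w^2\|_2^{0.49}\,\|h^2-f_w^2\|_{H^2}^{0.51}\le C\beta^{0.7}x=C\beta^{-1/20}X .$$

For the other two terms of (2), we use (5), the bound $w^\alpha\le\beta^{-3/20}$, and $\mathbb EX\ge\beta^{3/4}$:
$$\sqrt\beta\,\mathbb E\big(|\langle h,\xi W\rangle|+|\langle\xi^2,W\rangle|\big)\le C\beta^{7/20}(\mathbb EX)^{1/2}+C\sqrt\beta\le C\beta^{-1/40}\,\mathbb EX .$$
Since $\sqrt{\beta/n}\,\beta^{-1/40}\le n^{-1/40}$, this proves (9).

By (8) and $w^{-4}\le\beta$, the second term of (6) has absolute value at most $\frac14\mathcal E(u)+Cw^{-3}$. Hence $\mathcal J(u)\ge\frac12\mathcal E(u)-C\beta^{3/4}$. The constant control $f_w$ has energy at most $C(w^{2\alpha-4}+\beta w^{2\alpha})\le C\beta^{3/4}$, so $\mathcal J(f_w)\le C\beta^{3/4}$. This proves the energy bound.

Finally, let $B$ be the event in (10), and take $F=2\beta^{3/4}\mathbf 1_{B^c}$. If the constant in (10) is large, Markov's inequality gives $\nu(B)\le1/2$. This means that $\mu_\beta(B)\le e^{-\beta^{3/4}}\mu_\beta(B^c)$. ∎

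### 3.3 A local energy estimate

The global energy is much larger than the energy of a fold. We now show that the energy near a fold is controlled by a local competitor, whatever the field does elsewhere. We work in rescaled variables and distinguish two regimes.

| Regime | Range | $\ell$ | Folds used | $\mathsf B$ |
|---|---|---|---|---|
| hot | $1\le\lambda\le\epsilon^{-4}$ | $1$ | all $J$ of them | $J$ |
| cold | $\lambda\ge\epsilon^{-4}$ | $\lambda^{-1/4}$ | any single one | $\epsilon\ell^{-3}$ |

In both regimes $w=R\ell$ satisfies (4), and
$$\lambda\epsilon^4\le\ell^{-4}\le\lambda,\qquad \mathbb E\,\xi(y)^2\le C\ell^2/M^2\le C\ell^2\epsilon^4.\tag{11}$$

Let $D_L$ be the union of the discs of radius $L$ around the folds used, and let $J'\in\{1,J\}$ be their number. Near each fold, write $f=V+r$. For $2\le L\le(\log n)^2$, Definition 3 and (1) give
$$\|r\|_{C^\alpha(B_{L+2})}\le b_L\epsilon^2,\qquad b_L=\begin{cases}1,&L\le L_0-2,\\(\log n)^5,&L>L_0-2.\end{cases}\tag{12}$$

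The competitor $g$ changes sign across the fold. In the hot regime, take $g=y_1\omega(y)$. In the cold regime, take $g=s(y_1/\ell)(V+r_\ell)$. Here $r_\ell$ is a mollification of $r$ at scale $\ell$, and $s$ is a fixed smooth function with $s(t)=\pm1$ for $\pm t\ge1$.

**Proposition 3 (Local estimate).** *Let $F$ depend only on the restriction of $\theta$ to $D_2$, with $0\le F\le J\ell^{-3}$. Let $\theta=\xi+h$ be given by the optimal control for $\nu\propto e^{-M^2F/2}\mu_\beta$. In either regime,*
$$\mathbb E\Big[\int_{D_2}\big((\mathcal A_Rh)^2+\lambda(\theta^2-f^2)^2\big)+F(\theta)\Big]\le C\big(\mathsf B+\mathbb EF(\xi+g)\big).\tag{13}$$

*Proof.* We have $M^2F\le\beta^{3/4}$, so Proposition 2 applies. Divide (6) by $M^2$. The energy density becomes
$$e_u=\int_0^1\big[(\mathcal A_Ru_t)^2+\ell^{-4}(u_t-h)^2\big]dt+\lambda(\theta^2-f^2)^2 .$$
Let $u$ be optimal, and put $e(L)=\mathbb E\int_{D_L}e_u+\mathbb EF(\theta)$. By Jensen's inequality it is enough to bound $e(2)$.

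*Step 1: the energy of the competitor.* We claim that the constant control $g$ satisfies
$$\mathbb E\int_{D_L}e_g\le Cb_L^4L^2\,\mathsf B.\tag{14}$$
In the hot regime, $|g^2-f^2|\le Cb_L^2\epsilon^2$. By (11), $\mathbb Ee_g\le Cb_L^4$ pointwise, and (14) follows.

In the cold regime, $\ell\le\epsilon$. Outside the strip $|y_1|\le\ell$, the standard mollification bounds give
$$\mathbb Ee_g\le2(\mathcal A_RV)^2+Cb_L^4\epsilon^4\ell^{2\alpha-4}.$$
Inside the strip, $|f|\le Cb_L\epsilon$ and $|\nabla^ig|\le Cb_L\epsilon\ell^{-i}$ for $i\le2$. Hence $\mathbb Ee_g\le Cb_L^4\epsilon^2\ell^{-4}$ there. The part of the strip in $D_L$ has area at most $4L\ell$, and $\epsilon^{-1}\le\epsilon^2\ell^{-3}$. The total is therefore at most $Cb_L^4L^2\epsilon^2\ell^{-3}$, which proves (14).

*Step 2: gluing.* Let $U=D_{L+\ell}\setminus D_L$. Choose a cutoff $\chi$ that equals one on $D_L$ and zero outside $D_{L+\ell}$. We require that it varies only in the middle third of $U$, with $|\nabla^i\chi|\le C\ell^{-i}$. Define
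$$u'_t=(1-\chi)u_t+\chi g .$$
Then $e_{u'}=e_g$ on $D_L$, and $e_{u'}=e_u$ outside $D_{L+\ell}$. Moreover $F(\theta')=F(\xi+g)$ and $u_t'-h'=(1-\chi)(u_t-h)$.

On $U$ we have $V=0$. Thus $|f|\le b_L\epsilon^2$ and $|\nabla^ig|\le Cb_L\epsilon^2\ell^{-i}$ there. Integration by parts against a cutoff supported in $U$ gives
$$\ell^{-2}\int_{\operatorname{supp}\nabla\chi}|\nabla u_t|^2\le C\int_U\big((\mathcal A_Ru_t)^2+\ell^{-4}u_t^2\big).$$
Also, $(\theta'^2-f^2)^2\le C[(\theta^2-f^2)^2+f^4+g^4+\xi^4]$. Combining these bounds with (11),
$$\mathbb E\int_Ue_{u'}\le C\,\mathbb E\int_U(e_u+\ell^{-4}h^2)+Cb_L^4|U|\,\ell^{-4}\epsilon^4 .$$

The term $\ell^{-4}h^2$ is controlled by the misfit:
$$\ell^{-4}h^2\le2\ell^{-4}\big(|\theta^2-f^2|+f^2+\xi^2\big)\le\ell^{-1}e_u+\ell^{-3}+2\ell^{-4}(f^2+\xi^2).$$
We have $|U|\le CJ'L\ell$ and $J'(\ell^{-2}+\epsilon^4\ell^{-3})\le2\mathsf B$. Therefore
$$\mathbb E\int_Ue_{u'}\le C\ell^{-1}\big(e(L+\ell)-e(L)\big)+Cb_L^4L\,\mathsf B.\tag{15}$$

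*Step 3: the remaining terms of (6).* Since $g$ is deterministic, (8) and (11) give
$$2\ell^{-4}\big|\mathbb E\langle\xi,h-h'\rangle\big|=2\ell^{-4}\big|\mathbb E\langle\xi,\chi h\rangle\big|\le\tfrac14e(L+\ell)+Cb_LL^2J'\ell^{-3}/M .$$
The last term is at most $Cb_LL^2\mathsf B$.

By Proposition 2, the noise terms for $u$ and $u'$ together are at most
$$Cn^{-1/40}\Big(\beta^{3/4}+\mathbb E\int_{D_{L+\ell}}e_{u'}\Big).$$
The restriction $\kappa\le1/200$ gives
$$n^{-1/40}\beta^{3/4}\le n^{-1/40}R^{-9/2}\lambda^{3/4}\le n^{-1/400}\lambda^{3/4}\le\mathsf B .$$

*Step 4: iteration.* In the inequality $\mathcal J(u)\le\mathcal J(u')$, the energies outside $D_{L+\ell}$ cancel. Steps 1–3 leave
$$e(L)\le C_1\ell^{-1}\big(e(L+\ell)-e(L)\big)+G(L),\qquad G(L)=C\big(b_L^4L^2\mathsf B+\mathbb EF(\xi+g)\big).$$

We now apply Widman's hole-filling argument [20]. With $q=C_1/(C_1+\ell)\le e^{-c\ell}$, the inequality reads $e(L)\le q\,e(L+\ell)+(1-q)G(L)$. Iterate from radius $2$ up to radius $(\log n)^2$, where Proposition 2 bounds $e$ by $Cn$. This gives
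$$e(2)\le Cn\,e^{-c(\log n)^2}+(1-q)\sum_{i\ge0}q^i\,G(2+i\ell).$$

The weights satisfy $(1-q)\sum_iq^i(2+i\ell)^2\le C$. The radii beyond $L_0-2$ contribute at most $Ce^{-cL_0}$ to this sum, which absorbs the factor $(\log n)^{20}$ coming from $b_L^4$. Since $\mathsf B\ge1$, we obtain (13). ∎

## 4 Slow mixing of tempering

### 4.1 Preliminaries

For a small constant $\eta>0$, to be chosen below, define
$$S=\Big\{\theta:\min_\pm\big\|\theta_j\mp|y_1|\big\|_{L^4(Q)}\le\eta\ \text{ for all }j\le J\Big\},$$
$$A=S\cap\big\{\|\theta^2-f^2\|_2\le R^{1/2}\big\},$$
$$A'=\Big\{\theta:\min_\pm\|\theta_j\mp y_1\|_{L^4(Q)}\le\eta\ \text{ for some }j\le J\Big\}.$$
The $L^2$ norm in the definition of $A$ is taken in the original variables. Fields in $A$ fit the data and reproduce every fold. Fields in $A'$ replace at least one fold by a crossing.

**Proposition 4 (High temperatures).** *If $\eta$ is small enough, then $\mu_\beta(A)\le2e^{-JM^2/2}$ for all $0\le\lambda\le\epsilon^{-4}$.*

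*Proof.* We first quantify the fact that $|y_1|\notin H^2(Q)$. Let $\phi(y)=t\,\varphi_1(y_1/t)\varphi_2(y_2)$, where $\varphi_1,\varphi_2\in C_c^\infty(-1,1)$, $\varphi_1''(0)>0$ and $\int\varphi_2>0$. Then
$$\int|y_1|\,\Delta^2\phi=2t^{-1}\varphi_1''(0)\int\varphi_2,\qquad \|\Delta\phi\|_2^2=O(t^{-1}).$$
The first expression is linear in $\varphi_1$ and the second is quadratic. Given any $\Gamma$, choose first the amplitude of $\varphi_1$ small, then $t$ small, and then $\eta$ small. We obtain $\|\phi\|_\infty\le1$ and, for large $n$,
$$\int v\,\mathcal A_R^2\phi-\tfrac12\|\mathcal A_R\phi\|_2^2\ge\Gamma\quad\text{whenever }\big\|v-|y_1|\big\|_{L^4(Q)}\le2\eta.\tag{16}$$
If such a $v$ belongs to $H^2$, then (16) implies $\int_Q(\mathcal A_Rv)^2\ge2\Gamma$.

Suppose first that $1\le\lambda\le\epsilon^{-4}$. Apply Proposition 3 with $F=J\mathbf 1_{S^c}$. It gives $\mathbb E\int_{D_2}(\mathcal A_Rh)^2\le C_2J$, where $C_2$ does not depend on $\eta$.

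By (11), $\|\xi_j\|_{L^4(Q)}\le\eta$ with probability $1-o(1)$. When this holds and $\theta\in S$, the $j$th fold contributes at least $2\Gamma$ to the integral. Thus $2\Gamma(\nu(S)-o(1))\le C_2$. Taking $\Gamma\ge2C_2$ gives $\nu(S)\le1/2$, and so $\mu_\beta(S)\le e^{-JM^2/2}$.

Suppose next that $\lambda\le1$. Let $\bar\mu_\beta$ be the measure obtained by omitting the noise term from $\Phi$. Split $S$ into $2^J$ parts according to the signs $\sigma_j$ at the folds. On each part, subtract $\sigma_j\phi$ at the $j$th fold, for every $j$.

This shift increases the rescaled misfit $\|\theta^2-f^2\|_2^2$ by at most $C_3J$. The constant $C_3$ is absolute, because $\|\phi\|_\infty\le1$ and $\theta_j$ is bounded in $L^4(Q)$. By (16) and the Cameron–Martin formula, the shift multiplies the $\bar\mu_\beta$-measure of the part by at least $e^{JM^2(\Gamma-C_3)}$. Taking $\Gamma\ge C_3+2$ gives $\bar\mu_\beta(S)\le e^{-JM^2}$.

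It remains to restore the noise. Put $Z=|\langle\theta^2,W\rangle|$, so that $\mu_0(e^{cZ})\le C$. Jensen's inequality for the normalizing constant gives $\bar\mu_\beta\le e^{C\beta}\mu_0$. Since $\beta\le n^{6\kappa}$, a second use of Jensen's inequality gives
$$\bar\mu_\beta\big(e^{2\beta n^{-1/2}Z}\big)\le(Ce^{C\beta})^{2\beta n^{-1/2}/c}\le2 .$$
By Cauchy–Schwarz, $\mu_\beta(S)\le2\bar\mu_\beta(S)^{1/2}$. ∎

Choose a smooth $\psi$, supported in the interior of $Q$, with $\int|y_1|\Delta\psi=1$. Put $\Lambda_j(\theta)=\int\theta_j\,\Delta\psi$. We now fix $\eta$ as in Proposition 4, and small enough that $\eta\|\Delta\psi\|_{4/3}\le1/4$.

Then $|\Lambda_j|\ge3/4$ on $A$ for every $j$, whereas on $A'$ some $|\Lambda_j|$ is at most $1/4$. In particular, $A$ and $A'$ are disjoint. We write $A_\pm=A\cap\{\pm\Lambda_1>0\}$.

**Proposition 5 (Low temperatures).** *For $\lambda\ge\epsilon^{-4}$ and $\beta\le n$,*
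$$\mu_\beta\big((A\cup A')^c\big)\le e^{-cM^2/\epsilon^3}\,\mu_\beta(A').$$

*Proof.* We begin with a deterministic claim, of a kind familiar from second-order phase transition models [10]. There is $c_\eta>0$ such that, for large $n$, the inequality
$$\int_Q\big(|\nabla^2h|^2+\ell^{-4}(h^2-f_j^2)^2\big)\le c_\eta\ell^{-3}\tag{17}$$
forces $h$ to lie within $\eta/2$, in $L^4(Q)$, of one of the four profiles $\pm y_1$, $\pm|y_1|$.

To prove this, fix a small $a>0$ and consider either of the rectangles $Q\cap\{\pm y_1\ge a\}$. On it, $a/2\le f_j\le2$. Suppose that $h$ vanishes somewhere on a horizontal or vertical segment across this rectangle. Take a subinterval of length $\ell$ with the zero as an endpoint, and rescale it to $[0,1]$. Its one-dimensional energy is
$$\ell^{-3}\int_0^1\big(v''^2+(v^2-f_j^2)^2\big),\qquad v(0)=0 .$$
If this last integral is at most one, then $\|v\|_{H^2}\le C$. Hence $|v|\le a/4$ on $[0,ca]$, and the integral is at least $ca^5$. The segment therefore has energy at least $ca^5\ell^{-3}$.

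By (17), the horizontal and vertical segments containing a zero have transversal measure at most $Cc_\eta a^{-5}$. Every zero-free horizontal segment meets every zero-free vertical one. Thus $h$ has a single sign on the rectangle, outside a set of area $Cc_\eta a^{-5}$. On $Q$ we also have
$$\big\||h|-f_j\big\|_4^4\le\|h^2-f_j^2\|_2^2\le c_\eta\ell,\qquad \big|f_j-|y_1|\big|\le2\epsilon .$$
Choosing first $a$ and then $c_\eta$ small proves the claim.

Let $N_j$ be the event that $\theta_j$ is not within $\eta$ of any of the four profiles. Apply Proposition 3 at the $j$th fold with $F=c'\ell^{-3}\mathbf 1_{N_j^c}$. We use (7), (11) and the interior estimate
$$\int_Q|\nabla^2h|^2\le C\int_{B_2}\big((\mathcal A_Rh)^2+h^2\big).$$
They show that the left side of (17) has expectation at most $C(\epsilon+c')\ell^{-3}$.

For small $c'$, Markov's inequality shows that (17) holds with probability at least $3/4$. Since $\xi_j\to0$ in $L^4(Q)$ in probability, we get $\nu(N_j)\le1/2$. Therefore
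$$\mu_\beta(N_j)\le\exp(-c'M^2\ell^{-3}/2).\tag{18}$$

We also need a lower bound on $\mu_\beta(A')$. Let $E=\{\|\theta_1-y_1\|_{L^4(Q)}\le\eta\}\subset A'$. Apply Proposition 3 at the first fold, with $F=t\mathbf 1_{E^c}$ and $t=C'\epsilon\ell^{-3}$. The cold competitor tends to $y_1$ in $L^4(Q)$, so $\mathbb EF(\xi+g)=o(t)$. For large $C'$, (13) gives $\nu(E^c)\le1/2$. Hence
$$\mu_\beta(A')\ge\tfrac12\exp(-C'\epsilon M^2\ell^{-3}/2).\tag{19}$$

Finally, $\beta^{-1/8}\le R^{3/4}M^{1/4}=o(R^{1/2})$. By (10),
$$\mu_\beta\big((A\cup A')^c\big)\le e^{-\beta^{3/4}}+\sum_{j\le J}\mu_\beta(N_j).$$
Insert (18) and divide by (19). The result follows from $\beta^{3/4}\ge M^2\ell^{-3}$, $\ell\le\epsilon$ and $\epsilon\to0$. ∎

The next proposition shows that no choice of step size jumps over the barrier.

**Proposition 6 (Jumps).** *Let $p$ be admissible. Then $p(\theta,A)\le e^{-(\log n)^2}$ for $\theta\in A'$, and $p(\theta,A_\mp)\le e^{-(\log n)^2}$ for $\theta\in A_\pm$.*

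*Proof.* Each of these transitions changes some $\Lambda_j$ by at least $1/2$. Its size in the uniform norm is therefore at least $cRM>n^{-\kappa}$. This settles the second type of kernel.

For the first type, suppose that $\rho\le1/\log n$. The transition requires $\rho|\Lambda_j(\zeta)|\ge1/2$ for an index $j$ determined by $\theta$. We have
$$\operatorname{Var}\Lambda_j(\zeta)=M^{-2}\|\mathcal A_R^{-1}\Delta\psi\|_2^2\le CM^{-2}.$$
The probability is thus at most $2\exp(-cM^2(\log n)^2)$.

Suppose instead that $\rho>1/\log n$. We show that, from any $\theta$, the proposal $\theta'$ is unlikely to satisfy $\|\theta'^2-f^2\|_2\le R^{1/2}$. On this event, $||\theta'|-|f||\le2R^{1/4}$ on at least three quarters of the torus. Take an independent uniform translate of the regular $J\times J$ grid. With probability at least $1/2$, the same inequality then holds at half or more of its points.

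The conditional variance of $\zeta$ at a grid point, given its values at all the others, is at least $cJ^{-2}$. Indeed, there is a Cameron–Martin function of norm at most $CJ$ that equals one at that point and vanishes at the others. Successive conditioning and a union bound over subsets of the grid bound the probability by
$$2\cdot2^{J^2}\big(CR^{1/4}J/\rho\big)^{J^2/2}\le e^{-(\log n)^2}.\qquad∎$$

### 4.2 Main results

**Theorem 1 (A bottleneck at every temperature).** *Fix $\kappa\in(0,1/200]$, and condition on $f$ taking both signs. With probability tending to one as $n\to\infty$, there is a Borel set $A=-A$ with the following properties.*

*(i) The set $A$ contains $\{\theta:\|\theta^2-f^2\|_\infty\le n^{-2\kappa}\}$, and*
$$\mu_n(A)\ge\mu_n\big(\|\theta^2-f^2\|_\infty\le n^{-1/20}\big)\ge1-\frac1n,\qquad \mu_0(A)\le\delta_n .$$

*(ii) For every $\beta\in[0,n]$ and every admissible $\mu_\beta$-invariant kernel $p$,*
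$$\int_{A^c}p(\theta,A)\,\mu_\beta(d\theta)\le\delta_n\,\mu_\beta(A^c).\tag{20}$$

*Proof.* Use the folds of Proposition 1 and the set $A$ defined above.

If $\lambda\le\epsilon^{-4}$, invariance bounds the left side of (20) by $\mu_\beta(A)$. Proposition 4 then gives (20), and also the bound on $\mu_0(A)$. If $\lambda\ge\epsilon^{-4}$, Propositions 5 and 6 bound the left side by
$$\big(e^{-cM^2/\epsilon^3}+e^{-(\log n)^2}\big)\mu_\beta(A').$$
This proves (ii), by (3) and $32/25>5/4$.

Suppose that $\|\theta^2-f^2\|_\infty\le R^2$. On $Q$ we then have $|\theta_j^2-f_j^2|\le M^{-2}$, while $f_j\ge\epsilon/2>1/M$. Thus $\theta_j$ has constant sign on $Q$, and $|\theta_j|$ is uniformly within $1/M+2\epsilon$ of $|y_1|$. Hence $\theta\in A$.

Before conditioning on the signs of $f$, the average of $\mu_n$ over $(f,W)$ is $\mu_0$. Fernique's theorem and Markov's inequality therefore give $\mu_n(\|\theta\|_{C^\alpha}>\log n)\le1/(2n)$ with probability tending to one. This persists after conditioning on a fixed event of positive probability. Now combine (10), at $\beta=n$, with the interpolation inequality
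$$\|v\|_\infty\le C\|v\|_2^{\alpha/(1+\alpha)}\|v\|_{C^\alpha}^{1/(1+\alpha)},\qquad v=\theta^2-f^2 .$$
Since $\frac18\cdot\frac9{19}>\frac1{20}$, this completes (i). ∎

**Theorem 2 (Slow mixing).** *On the event of Theorem 1, the following statements hold simultaneously for all $K$, all ladders and all admissible kernels.*

*(a) Every unweighted or weighted replica scheme has spectral gap at most $2K\delta_n$. Start the scheme from its invariant law conditioned on $(A^c)^K$. Then the probability that some replica visits $A$ within $N$ steps is at most $NK\delta_n$.*

*(b) Let $\beta_K=0$ and $\pi_K>0$, and start simulated tempering at level $K$ from a prior draw. The probability that it visits $A$ within $N$ steps is at most $(N+1)\delta_n/\pi_K$.*

*(c) Let $\mathcal Q=\mathbf 1_{A_+}-\mathbf 1_{A_-}$, and start an unweighted scheme from $\boldsymbol\mu$. Let $\theta^{(t)}$ be the state of the target replica at time $t$. Then*
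$$\operatorname{Var}\Big(\frac1N\sum_{t=1}^N\mathcal Q(\theta^{(t)})\Big)\ge\frac1{2K}\qquad\text{for }1\le N\le\frac1{100K^2\delta_n}.$$

*Proof.* (a) The set $\mathbf S=(A^c)^K$ is invariant under permutations, and it has the same positive mass under every $\boldsymbol\mu_\sigma$. By (20) and the product structure,
$$\int_{\mathbf S}\mathbf p_\sigma(\boldsymbol\theta,\mathbf S^c)\,\boldsymbol\mu_\sigma(d\boldsymbol\theta)\le K\delta_n\,\boldsymbol\mu(\mathbf S).$$
Swapping kernels preserve the restriction of $\boldsymbol\mu$ to $\mathbf S$. The stationary flow out of $\mathbf S$ for an unweighted scheme therefore satisfies the same bound. For the weighted scheme, this flow is the average over $\sigma$ of the displayed integrals.

Testing the Markov operator against the centred indicator of $\mathbf S$ bounds the gap by $K\delta_n/\boldsymbol\mu(\mathbf S^c)$. This is at most $K\delta_n/\mu_n(A)\le2K\delta_n$.

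For the hitting probability, kill the chain when it leaves $\mathbf S$. By invariance, the law of the killed chain stays below the conditioned invariant law at all times. Each step therefore contributes at most $K\delta_n$.

(b) The initial law is at most $1/\pi_K$ times the invariant law. In equilibrium, a step enters $A$ from $A^c$ with probability at most $\delta_n$. Sum over the steps and add $\mu_0(A)$.

(c) Let $G_t$ be the sum of $\mathcal Q$ over all replicas at time $t$. Swaps do not change $G_t$. In equilibrium, an update of one replica enters $A$ with probability at most $\delta_n$, and leaves $A$ with the same probability. By Proposition 6, it moves between $A_+$ and $A_-$ with probability at most $\delta_n$. Hence $\mathbb P(G_t\ne G_0)\le3tK\delta_n$.

Every $\mu_\beta$ is even and $\mathcal Q$ is odd. Under $\boldsymbol\mu$ the replicas are independent, so $\mathbb EG_0^2\le K$ and $\mathbb E[\mathcal Q(\theta^{(t)})G_t]=\mu_n(A)$. Writing $\widehat{\mathcal Q}$ for the ergodic average, we obtain
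$$\mathbb E\big[\widehat{\mathcal Q}\,G_0\big]\ge1-\frac1n-6NK^2\delta_n\ge\frac1{\sqrt2}.$$
The claim follows from Cauchy–Schwarz. ∎

**Remark 1.** Since $A=-A$, parts (a) and (b) remain valid if replicas are also reflected, $\theta\mapsto-\theta$, by invariant moves. They concern the coefficient $\theta^2$ itself. By Theorem 1(i), a chain that has not visited $A$ has produced no sample whose square is uniformly within $n^{-2\kappa}$ of $f^2$. Here $\kappa$ may be arbitrarily small, whereas posterior samples achieve accuracy $n^{-1/20}$.

### 4.3 Discussion and comparison with related results

The passage from a bottleneck to slow tempering is classical [3, 22]. In the terminology of Woodard, Schmidler and Huber [22], the set $A$ has small persistence. In their examples this is a macroscopic feature of the target, such as unequal widths of mixture components or a first-order phase transition. Here it arises at small scales of a typical prior draw. The reordering of metastable states with temperature is reminiscent of temperature chaos in spin glasses [4].

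Bandeira, Maillard, Nickl and Wang [1] obtain exponential hitting times for local chains with Gaussian priors, using regression maps constructed to create a barrier. Our bound is weaker in size. However, it concerns the fixed map $\theta\mapsto\theta^2$ with a fixed prior, and it applies at all temperatures at once. We know of no earlier superpolynomial lower bound for tempering in a regression model of this kind with the truth drawn from a standard Gaussian process prior.

There is no conflict with the polynomial bounds of [18], where the dimension and the potential are fixed. Our folds move to ever finer scales as $n$ grows. Nor is there a conflict with the finite-noise experiments of [13], since our estimates are asymptotic and no attempt was made to control the threshold for $n$.

## 5 Conclusions and future work

For a periodic bi-Laplacian prior in the plane whose square is observed in white noise, tempering does not give pCN a polynomial spectral gap on typical sign-changing truths. State-dependent swapping cannot repair this, because the bottleneck is invariant under permutations of the replicas.

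Several questions remain open. The exponent $5/4$ is not optimal, and we have no matching upper bound on the mixing time. For replica schemes we treat the conditioned and equilibrium initial laws of Theorem 2, but not the start in which every replica is drawn from the prior. The proof uses the locality of the misfit, so it does not cover the wave equation in [13]. It also leaves open whether kernels that change the sign of the field on part of the domain can restore polynomial mixing.

## Appendix: Proof of Proposition 1

We show that a fold can be inserted cheaply at polynomially many places, and then count preimages. This is in the spirit of Kesten's pattern theorem [12].

*Sites.* Almost surely $f$ has no zero with rational coordinates. If $f$ takes both signs, it therefore does so on some horizontal or vertical circle of the torus. We treat horizontal circles; the vertical case is identical.

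Take $N=\lfloor R^{-1/2}\rfloor$ equally spaced horizontal circles. On each, place $\lceil(\log n)^2/R\rceil$ equally spaced *sites*. Call a site $z$ *low* if $|f(z)|\le R$. By (1), for large $n$, a site adjacent to a zero is low. By continuity, at least $c(f)N$ circles contain a low site, where $c(f)>0$.

Let $\mathcal V=\{v\in\mathbb Z^2:|v|\le(\log n)^{3/4}\}$. For $v\in\mathcal V$, call $z$ *$v$-regular* if
$$\Big\|\frac{f(z+Ry)-f(z)}R-v\cdot y\Big\|_{C^\alpha(B_{L_0})}\le\tfrac12M^{1/5}.$$
Call $z$ *regular* if this holds for some $v\in\mathcal V$.

To estimate the probability of regularity, put
$$G(y)=\frac{f(z+L_0Ry)-f(z)}{L_0R},\qquad v_0=\big(G(1,0),G(0,1)\big).$$
The components of $v_0$ have variance $O(\log n)$. Split the Fourier series of $f$ at frequency $1/(L_0R)$. This shows that the increments of $G(y)-v_0\cdot y$ on $B_1$ have variance at most $C|y-y'|^2\log(e^2/|y-y'|)$, uniformly in $n$. Its $C^\alpha$ norm therefore has uniformly Gaussian tails.

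Rounding $v_0$ to an integer vector changes the norm on $B_{L_0}$ by at most $CL_0$. Consequently,
$$\mathbb P(z\text{ is not regular})\le Ce^{-c\sqrt{\log n}}+Ce^{-c(M^{1/5}/L_0)^2}\le e^{-(\log n)^{1/10}}.$$

Regularity depends only on increments of $f$. These are independent of $\int f$, which is standard normal. Hence
$$\mathbb P(z\text{ is low and not regular})\le Re^{-(\log n)^{1/10}}.$$
The expected number of such sites on one circle tends to zero. Thus, on the event of a horizontal sign change, at least $N/\log n$ circles contain a low regular site, except with probability $o(1)$.

*Insertion.* Fix a smooth $\chi_0$ equal to one on $(-\infty,1/20]$ and to zero on $[1/10,\infty)$. For a site $z$ and $v\in\mathcal V$, define
$$h_{z,v}(z+Ry)=R\Big[MV(y)-(v\cdot y)\,\chi_0\Big(\frac{\log|y|}{\log(1/R)}\Big)\Big].$$
This function is supported within distance $R^{9/10}$ of $z$. Direct differentiation and (3) give
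$$\|\mathcal Ah_{z,v}\|_2^2\le C\big(M^2/\epsilon+|v|^2/\log n\big)\le C(\log n)^{24/25}.$$
If $z$ is low and $v$-regular for $f$, then $z$ is a fold of $f+h_{z,v}$, because $(1+\frac12M^{1/5})/M\le\epsilon^2$.

There are only polynomially many pairs $(z,v)$. A Gaussian union bound shows that, with probability tending to one,
$$\langle f,\mathcal A^2h_{z,v}\rangle+\tfrac12\|\mathcal Ah_{z,v}\|_2^2\le(\log n)^{0.99}\quad\text{for all }z,v.\tag{21}$$

*Counting.* Let $E$ be the event on which all of the following hold:

- inequality (21);
- at least $N/\log n$ circles contain a low regular site;
- fewer than $J$ circles contain a site that is a fold.

It suffices to show that $\mu_0(E)\to0$.

Let $E_{z,v}\subset E$ be the event that $z$ is low and $v$-regular, and that no site on its circle is a fold. Then
$$\sum_{z,v}\mathbf 1_{E_{z,v}}\ge(N/\log n-J)\,\mathbf 1_E .$$
By (21) and the Cameron–Martin formula,
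$$\mu_0(E_{z,v}+h_{z,v})\ge e^{-(\log n)^{0.99}}\mu_0(E_{z,v}).$$

Suppose that $f'\in E_{z,v}+h_{z,v}$. The insertion does not affect whether sites on other circles are folds. So $f'$ has fold sites on at most $J$ circles, and $z$ is one of these sites. Moreover, all fold sites on the circle of $z$ lie within $2R^{9/10}$ of $z$. A given $f'$ therefore belongs to at most $CJR^{-1/10}(\log n)^2|\mathcal V|$ of the shifted events.

Summing over $(z,v)$ gives
$$\mu_0(E)\le\frac{CJR^{-1/10}(\log n)^2\,|\mathcal V|\,e^{(\log n)^{0.99}}}{N/\log n-J}=R^{2/5-o(1)} .$$
Folds on different circles are at least $R^{1/2}$ apart, which completes the proof. ∎
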